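# How Many Taylor Features Can Non-Random Data Support? A Two-Moment Law for Optimal Recovery with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Recovery with the Gaussian kernel and a space of $n$ Taylor features has worst-case error $\mu\epsilon$, where $\epsilon$ measures approximability and $\mu$ measures the compatibility of the features with the $m$ datapoints. We determine how large $n$ can be before $\mu$ deteriorates. On the real line, for arbitrary points with bounded mean square, a sharp transition occurs at $m-n=2\sqrt m\,|\bar x|/\sigma$, where $\bar x$ is the mean of the points and $\sigma$ is the bandwidth. Barring extreme outliers, the transition is described by the Airy operator, and $\mu$ asymptotically depends on the points only through their mean and variance. For centered points with variance at most $s^2$, the exact number of surplus points needed to keep $\mu$ uniformly bounded is $\lfloor s^2/\sigma^2\rfloor$. In several variables, we obtain the sharp threshold for triangular grids and show that $(1+\eta)n$ points suffice for most scattered configurations.

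## I. Introduction

Suppose that a function $f_0$ from the reproducing kernel Hilbert space of the Gaussian kernel is known through
$$y_i=f_0(x_i),\qquad i\in[1:m],$$
at points $x_i\in\mathbb R^d$ that the learner did not choose and that obey no probabilistic law. Foucart, Liao, Shahrampour, and Wang [1] proposed to learn $f_0$ with the optimal recovery map associated with a space $V$ of Taylor features. Its worst-case error is the product of a compatibility indicator $\mu\ge1$ and an approximability parameter $\epsilon$. Enlarging $V$ lowers $\epsilon$ and raises $\mu$, a trade-off that [1] exhibits numerically.

We ask where this trade-off begins: how large can $n=\dim(V)$ be while $\mu$ stays close to one? One might expect the answer to involve the spacing or the limiting density of the points. On the line, it involves neither. With $\sigma$ denoting the bandwidth, our contributions are the following.

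- For centered points on the line with standard deviation at most $\sigma/2$, one has $\mu\le\sqrt2$ even when $n=m$. For variance at most $s^2$, exactly $\lfloor s^2/\sigma^2\rfloor$ surplus points are needed for a uniform bound (Theorem 1).
- For points with mean $\bar x$ and bounded mean square, $\mu$ passes from $1$ to $\infty$ as $m-n$ decreases through $2\sqrt m|\bar x|/\sigma$. We find the width and the profile of the transition (Theorem 2).
- If no point has size comparable to $\sqrt m$, then the whole curve $n\mapsto1/\mu$ is asymptotically determined by the mean and the variance (Theorem 3).
- The threshold persists on triangular grids in any dimension (Theorem 4). For most point sets in any fixed cube, $m\approx(1+\eta)n$ already gives $\mu\to1$ (Theorem 5, in the appendix).

### A. What was known?

The role of $\mu$ was established in [2], [3]. The least $m$ that keeps it below a given level is the stable sampling rate of [4]. General methods for controlling such constants select the observations, either greedily [5] or from a tailored distribution [6]. For polynomial least squares at prescribed points, the stable rate depends strongly on the distribution of the points and is quadratic for equispaced ones [7].

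The closest works on the Gaussian kernel at arbitrary real points are those of Yarotsky [8] and of Karvonen and Suzuki [9]; see also [10]. They bound interpolation errors on a bounded interval, and [9] does so through weighted polynomial interpolation. They do not estimate $\mu$, which concerns the Hilbert norm. Flat-limit results such as [11] fix $m$ and let $\sigma\to\infty$, whereas here $\sigma$ is fixed and $m$ is arbitrary. To our knowledge, the threshold and the two-moment law are new.

Several ideas are borrowed. A zero of order $m$ in the Fock space is known to act like a disk of radius $\sqrt m$ [12], which suggests the threshold when all points coincide. Expressing angles between subspaces through Hankel operators is classical [13]. Hankel operators with symbols like ours occur in [14], and their Airy limit is the Bessel-to-Airy limit of [15]. Our main step is a reduction of the Gaussian problem to such operators that is uniform in the points.

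### B. Exact observations.

As in [1], the data carry no error. A small $\mu$ therefore says nothing about sensitivity to noise or rounding, which is severe for this kernel [10]. The results are theoretical, and no experiments are reported.

## II. The Compatibility Indicator

This section fixes the notation and turns the univariate problem into one on the unit circle.

### A. The function space.

Let $\mathcal H$ be the real Hilbert space with kernel $K(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$. Theorems are stated for general $\sigma$. Everywhere else, we rescale so that $\sigma=1$. The Taylor features [16]
$$\phi_\alpha(x)=e^{-|x|^2/2}\,x^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d,$$
form an orthonormal basis of $\mathcal H$ [17]. We set $V_k=\operatorname{span}\{\phi_\alpha:|\alpha|\le k\}$. Translations and orthogonal changes of variables act unitarily on $\mathcal H$, and the latter preserve $V_k$.

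### B. The indicator as an angle.

For $X=(x_1,\dots,x_m)$, let $L$ be the evaluation map on $X$, and let $U_X=(\ker L)^\perp=\operatorname{span}\{K(x_i,\cdot)\}$. The indicator is
$$\mu(V,X)=\sup_{f\in\ker L\setminus\{0\}}\frac{\|f\|}{\operatorname{dist}(f,V)}.$$
By [3], the minimal worst-case error over the model set $\{f:\operatorname{dist}(f,V)\le\epsilon\}$ is $\mu\epsilon$, and the optimal recovery map satisfies $\|f-R^{\rm opt}(Lf)\|\le\mu\operatorname{dist}(f,V)$. Thus $\mu\approx1$ means that the data reveal $f$ as accurately as its orthogonal projection onto $V$ would.

For subspaces $E,E'$, put $\delta(E,E')=\|(I-P_{E'})P_E\|$. This quantity obeys the triangle inequality. Since $\delta(V,U_X)=\|P_VP_{\ker L}\|$, we have
$$\mu(V,X)^{-2}=1-\delta(V,U_X)^2 .$$

When $d=1$, we write $\mu_n(X)$ and $\delta_n(X)$ for these quantities with the $n$-dimensional space $V=V_{n-1}$. Both are nondecreasing in $n$, and both are unchanged by the reflection $X\mapsto-X$. On the line we also allow repeated points, in which case $\ker L$ consists of the functions vanishing with the corresponding multiplicities.

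### C. Passing to the unit circle.

Let $d=1$ and fix an integer $\nu\ge1$. To $f\in\mathcal H$ we associate the entire function
$$F(\zeta)=e^{\nu\zeta^2/2}f(\sqrt\nu\,\zeta)=\sum_{j\ge0}F_j\zeta^j,$$
and to the points we associate the nodes $z_i=x_i/\sqrt\nu$. Then
$$\|f\|^2=\frac{\nu!}{\nu^\nu}\|F\|_w^2,\qquad\|F\|_w^2:=\sum_jw_jF_j^2,\qquad w_j:=\frac{j!\,\nu^{\nu-j}}{\nu!}.$$
We write $F_{<n}$ and $F_{\ge n}$ for the two parts of a power or Laurent series. We write $\|\cdot\|_2$ for the unweighted $\ell_2$-norm of the coefficients, which is the $L_2$-norm on the unit circle. The Hardy space $H^2$ consists of the power series for which this norm is finite. All coefficients are real. With this notation,
$$\delta_n(X)=\sup\Big\{\frac{\|F_{<n}\|_w}{\|F\|_w}:0<\|F\|_w<\infty,\ F\text{ vanishes at }z_1,\dots,z_m\Big\}.\tag{1}$$

Because $w_{j+1}/w_j=(j+1)/\nu$, the weights are nonincreasing on $[0:\nu]$ and increasing afterwards. Moreover,
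$$1\le w_{\nu+l}\le e^{l(l+1)/\nu}\quad(l\ge-\nu),\qquad\text{hence}\qquad w_{\nu-l}\le e^{l-1}\quad(1\le l\le\nu).\tag{2}$$
For $l\ge0$, this follows from $1+j/\nu\le e^{j/\nu}$. For the other side, consider the quotient of $\log w_{\nu-l}=\sum_{j<l}-\log(1-j/\nu)$ by $\sum_{j<l}j$, for $2\le l\le\nu$. It increases with $l$ because $-\log(1-j/\nu)/j$ increases with $j$. At $l=\nu$ it is at most $2/\nu$, since $\nu^\nu/\nu!\le e^{\nu-1}$.

The following source of lower bounds will be used twice.

**Lemma 1.** *Take $\nu=m$. Suppose that $\Phi_m(\zeta)=\prod_{i=1}^m(1-z_i\zeta)$ converges to $\Phi_*$ locally uniformly on $\mathbb C$ along a sequence of point sets with $m\to\infty$. For a fixed integer $r\ge0$ and a nonzero $G\in H^2$, the function $W(\zeta)=\Phi_*(1/\zeta)G(\zeta)$ satisfies*
$$\liminf\delta_{m-r}\ge\|W_{<-r}\|_2/\|W\|_2 .$$

**Proof.** By density, we may assume that $G$ is a polynomial. Use $F=\zeta^m\Phi_m(1/\zeta)G$ in (1). For each $l$, we have $F_{m+l}\to W_l$ and $w_{m+l}\to1$. The coefficient $F_{m+l}$ vanishes for $l>\deg G$. For $l\le0$, it is $O(e^{-|l|})$ uniformly in $m$, by Cauchy's estimate on $|\zeta|=1/e$, while $w_{m+l}\le e^{|l|}$. Dominated convergence concludes the proof. ∎

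## III. Centered Data on the Line

Since $V$ may depend on the points, the learner is free to expand the Taylor features around their mean. This amounts to assuming $\bar x=0$, and the variance then decides how many points are wasted.

**Theorem 1.** *Let $d=1$ and $s>0$.*

*(i) If $X$ consists of $m$ points with mean zero and variance at most $s^2<\sigma^2$, then*
$$\mu_m(X)^2\le1+\Big(\frac{3s^2}{\sigma^2-s^2}\Big)^2.$$

*(ii) Let $r\ge0$ be an integer. The supremum of $\mu_{m-r}(X)$, over all $m>r$ and all sets $X$ of $m$ distinct points with mean zero and variance at most $s^2$, is finite if and only if $s^2<(r+1)\sigma^2$.*

**Proof.** Take $\nu=m$ and $n=m-r$, so that $\sum z_i=0$ and $\sum z_i^2\le s^2$.

Assume first that $s^2<r+1$. Discard $r$ nodes of largest modulus and call the remaining ones $z_1,\dots,z_n$. They satisfy
$$|z_i|\le\rho:=\frac s{\sqrt{r+1}}<1,\qquad|z_1+\dots+z_n|\le\kappa:=s\sqrt r .$$
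Set $\Phi(\zeta)=\prod_{i\le n}(1-z_i\zeta)=\sum_jc_j\zeta^j$. The inequality $|1-z\zeta|^2\le\exp(-2z\operatorname{Re}\zeta+z^2|\zeta|^2)$ for real $z$, and the series of the logarithm, give respectively
$$|\Phi(\zeta)|^2\le e^{2\kappa|\zeta|+s^2|\zeta|^2},\qquad\Lambda:=\max_{|\zeta|=1}\frac1{|\Phi(\zeta)|}\le\exp\Big(\kappa+s^2\sum_{j\ge2}\frac{\rho^{j-2}}j\Big).\tag{3}$$

Any $F$ in (1) factors as $\zeta^n\Phi(1/\zeta)G$ with $G$ entire. On the unit circle,
$$G=\frac{\zeta^{-n}F_{<n}}{\Phi(1/\zeta)}+\frac{\zeta^{-n}F_{\ge n}}{\Phi(1/\zeta)}.$$
The first summand contains only negative powers of $\zeta$, so $G$ is the orthogonal projection of the second onto $H^2$. Hence $\|G\|_2\le\Lambda\|F_{\ge n}\|_w$.

Next, $F_{n-l}=\sum_{q\ge0}c_{l+q}G_q$, and $w_{n-l}\le e^{r+l-1}$ by (2). The Cauchy–Schwarz inequality yields
$$\|F_{<n}\|_w^2\le\|G\|_2^2\sum_{l\ge1}e^{r+l-1}\sum_{j\ge l}c_j^2\le\|G\|_2^2\,\frac{e^r}{e-1}\sum_{j\ge1}e^jc_j^2 .$$
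Therefore
$$\mu_n^2\le1+\Lambda^2\frac{e^r}{e-1}\sum_{j\ge1}e^jc_j^2.\tag{4}$$
By (3) and Parseval's identity on $|\zeta|=\sqrt e$, the right-hand side is bounded in terms of $r$ and $s$ only. This proves the sufficiency in (ii).

When $r=0$, we have $\kappa=0$, $\rho=s$, and $c_1=0$. Then (3) gives $\Lambda\le e^{-s}/(1-s)\le1/(1-s^2)$. Parseval's identity on $|\zeta|=\sqrt e/s$ gives $\sum_{j\ge2}e^js^{-2j}c_j^2\le e^e-1$, so that $\sum_{j\ge2}e^jc_j^2\le(e^e-1)s^4$. As $(e^e-1)/(e-1)<9$, part (i) follows from (4).

For the necessity in (ii), place $r+1$ points at $\sqrt{m-r-1}$ and the other $m-r-1$ points at $-(r+1)/\sqrt{m-r-1}$. The mean is zero and the variance is $r+1$. Lemma 1 applies with
$$\Phi_*(\zeta)=(1-\zeta)^{r+1}e^{(r+1)\zeta}.$$
Take $G=(\zeta-b)^{-r-1}$ and let $b\downarrow1$. Since $|\zeta-1|\le|\zeta-b|$ on the unit circle, $W$ converges in $L_2$ to $\zeta^{-r-1}e^{(r+1)/\zeta}$, which contains only powers below $-r$. Consequently $\delta_{m-r}\to1$.

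For fixed $m$, the polynomial test functions in the proof of Lemma 1 depend continuously on the nodes. We can thus make the points distinct, keeping their mean and variance, with an arbitrarily small change in the quotient in (1). ∎

## IV. Arbitrary Data on the Line

We now drop the centering and assume only that
$$\frac1m\sum_{i=1}^mx_i^2\le M\sigma^2.\tag{5}$$
In this section, $C$ denotes constants depending only on $M$. The relevant parameters are
$$\gamma=\frac{\sqrt m\,|\bar x|}\sigma,\qquad\lambda=(1+\gamma)^{1/3},\qquad t=\frac{m-n-2\gamma}\lambda.\tag{6}$$
Note that $\gamma\le\sqrt{Mm}$. By reflection, we assume $\bar x\le0$ in the proofs.

### A. The Blaschke product of the data.

Call the integer $\nu$ *admissible* if $m/2\le\nu\le m$ and $m-\nu\le(2\sqrt M+1)\sqrt m$. For such a $\nu$, let $\mathcal I=\{i:|z_i|\le1/15\}$ and define
$$Q(\zeta)=\prod_{i\in\mathcal I}(\zeta-z_i),\qquad\Phi(\zeta)=\prod_{i\in\mathcal I}(1-z_i\zeta),\qquad B=\frac Q\Phi=\sum_{j\ge0}b_j\zeta^j,$$
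with $b_j=0$ for $j<0$. We have $|B|=1$ on the unit circle. Since $\sum z_i^2\le2M$, at most $J:=\lfloor450M\rfloor$ indices lie outside $\mathcal I$. The next lemma is where the individual points disappear from the problem.

**Lemma 2.** *Let $\nu$ be admissible, and write $u=(l-2\gamma)/\lambda$ for $l\in\mathbb Z$.*

*(a) On $|\zeta|\le e^2$, one has $\Phi(\zeta)=\exp(\gamma\zeta+\chi(\zeta))$ with $|\chi|\le C$.*

*(b) For all $l$, one has $|b_{m-l}|\le C\lambda^{-1}e^{-u}$. For $m-\nu\le l\le m$, the same bound holds for $\sqrt{w_{m-l}}\,|b_{m-l}|$.*

*(c) If $\gamma\to\infty$ and $u\to u_*\in\mathbb R$, then $\lambda b_{m-l}\to\operatorname{Ai}(u_*)$.*

**Proof.** The sum of all nodes is $-\gamma\sqrt{m/\nu}$, and admissibility gives $\gamma(\sqrt{m/\nu}-1)\le\gamma(m-\nu)/m\le C$. Also $\sum_{i\notin\mathcal I}|z_i|\le15\sum z_i^2\le30M$. Hence $|\gamma+\sum_{i\in\mathcal I}z_i|\le C$.

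For $|\zeta|\le e^2$ and $i\in\mathcal I$, we have $|z_i\zeta|\le1/2$. The function $\chi=\log\Phi-\gamma\zeta$ vanishes at $0$, and its derivative
$$\chi'(\zeta)=-\Big(\gamma+\sum_{i\in\mathcal I}z_i\Big)-\zeta\sum_{i\in\mathcal I}\frac{z_i^2}{1-z_i\zeta}$$
is bounded by $C$ on this disk. This proves (a).

Since $Q(\zeta)=\zeta^{|\mathcal I|}\Phi(1/\zeta)$, we obtain, for $|\operatorname{Re}\omega|\le2$,
$$B(e^\omega)=\exp\big(m\omega-2\gamma\sinh\omega+\mathcal E(\omega)\big),$$
where $\mathcal E(\omega)=(|\mathcal I|-m)\omega+\chi(e^{-\omega})-\chi(e^\omega)$ satisfies $|\mathcal E(\omega)|\le C|\omega|$. For $0\le\tau\le2$, Cauchy's formula becomes
$$b_{m-l}=\frac1{2\pi}\int_{-\pi}^\pi\exp\big(l\omega-2\gamma\sinh\omega+\mathcal E(\omega)\big)\,d\theta,\qquad\omega=-\tau+i\theta.\tag{7}$$
The integrand has modulus at most $C\exp(-l\tau+2\gamma\sinh\tau\cos\theta)$.

Choose $\tau=1/\lambda$. Then $2\gamma\tau\le2\gamma\sinh\tau\le2\gamma\tau+1$ and $\gamma\tau\ge\lambda^2-1$. Together with $1-\cos\theta\ge\theta^2/5$, this bounds the integrand by
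$$C\exp\big(-u-\tfrac25\lambda^2\theta^2\big).\tag{8}$$
Integration gives the first claim in (b).

For the second claim, (2) implies $w_{m-l}\le\min\{e^{l^2/\nu},e^l\}$ in the stated range. If $l\le18\gamma$, the weight is thus at most $C$. If $l>18\gamma$, we use (7) with $\tau=2$ to get
$$\sqrt{w_{m-l}}\,|b_{m-l}|\le Ce^{-3l/2+8\gamma}\le Ce^{-l-\gamma}\le C\lambda^{-1}e^{-u}.$$

For (c), take $\tau=1/\lambda$ again and substitute $\theta=y/\lambda$, so that $\omega=v/\lambda$ with $v=-1+iy$. For fixed $y$, the exponent in (7) converges to $u_*v-v^3/3$. The bound (8) justifies dominated convergence, and
$$\lambda b_{m-l}\to\frac1{2\pi}\int_{\mathbb R}e^{u_*v-v^3/3}\,dy=\operatorname{Ai}(u_*).\qquad∎$$

### B. The threshold.

For $t\in\mathbb R$, let $A_t$ be the Hilbert–Schmidt operator on $L_2(0,\infty)$ with kernel $\operatorname{Ai}(t+y+y')$. Its square is the Airy kernel operator of [18].

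The Fourier transform of $\operatorname{Ai}$ is unimodular. Hence $(\mathcal Ag)(y)=\int_0^\infty\operatorname{Ai}(y+y')g(y')\,dy'$ defines an isometry from $L_2(0,\infty)$ into $L_2(\mathbb R)$, and
$$\|A_tg\|^2=\int_t^\infty|\mathcal Ag|^2\ \longrightarrow\ \|g\|^2\qquad\text{as }t\to-\infty.\tag{9}$$
For $g\ne0$, the function $\mathcal Ag$ is entire and nonzero, so it does not vanish on a half-line. As $A_t$ is compact, it follows that $0<\|A_t\|<1$.

**Theorem 2.** *Let $d=1$, let $X$ satisfy (5), and let $1\le n\le m$. With the notation (6),*
$$1-\mu_n(X)^{-2}\le Ce^{-2t}.\tag{10}$$
*Moreover, along any sequence of pairs $(X,n)$ with the same $M$:*

*(i) if $t\to+\infty$, then $\mu_n(X)\to1$;*

*(ii) if $t\to-\infty$, then $\mu_n(X)\to\infty$;*

*(iii) if $t\to t_*\in\mathbb R$, $\gamma\to\infty$, and $\max_i|x_i|=o(\sqrt m)$, then*
$$\mu_n(X)\to\big(1-\|A_{t_*}\|^2\big)^{-1/2}.$$

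In particular, for a fixed nonzero mean, the transition takes place in a window of width of order $m^{1/6}$ around $n=m-2\sqrt m|\bar x|/\sigma$.

**Proof.** We bound $\delta_n$ from above by a Hankel-type matrix, identify the limit of this matrix, and then show that the bound is asymptotically attained.

*Step 1: upper bound.* Let $\nu\ge n$ be admissible. Any $F$ in (1) factors as $F=BG$ with $G$ entire and $\|G\|_2=\|F\|_2\le\|F\|_w$. Identifying $G$ with its coefficient sequence, we have $\|F_{<n}\|_w=\|\Gamma G\|_2$, where
$$\Gamma_{p,q}=\sqrt{w_{n-1-p}}\;b_{n-1-p-q}\quad\text{if }p+q<n,\qquad\Gamma_{p,q}=0\quad\text{otherwise},$$
for $p,q\ge0$. Thus
$$\delta_n\le\|\Gamma\|.\tag{11}$$
The monotonicity of the weights gives $w_{n-1-p}\le w_{n-1-p-q}$. Lemma 2(b), applied with $l=m-n+1+p+q$, then yields
$$|\Gamma_{p,q}|\le C\lambda^{-1}e^{-t-(p+q+1)/\lambda}.\tag{12}$$
The Hilbert–Schmidt norm of $\Gamma$ is therefore at most $Ce^{-t}/(2\lambda\sinh(1/\lambda))\le Ce^{-t}$. Taking $\nu=m$ proves (10) and (i).

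*Step 2: the critical window.* In Steps 2 and 3, we assume that $\gamma\to\infty$ and $t\to t_*$, with no further restriction on $\max|x_i|$. Then $m-n=2\gamma+O(\lambda)$ and $\lambda=O(m^{1/6})$, so the choice $\nu=n$ is eventually admissible. We make this choice.

Identify a sequence $(G_q)$ isometrically with the step function equal to $\sqrt\lambda\,G_q$ on $[q/\lambda,(q+1)/\lambda)$. Then $\Gamma$ becomes the integral operator with kernel $\lambda\Gamma_{\lfloor\lambda y\rfloor,\lfloor\lambda y'\rfloor}$. By (2) and Lemma 2(c), this kernel converges pointwise to $\operatorname{Ai}(t_*+y+y')$. By (12), it is dominated by a constant multiple of $e^{-y-y'}$. Hence $\Gamma\to A_{t_*}$ in Hilbert–Schmidt norm, and
$$\limsup\delta_n\le\|A_{t_*}\|.\tag{13}$$
The same argument shows that, for fixed $T\ge0$ and $n_T=n+\lceil T\lambda\rceil$, the unweighted matrix $(b_{n_T-1-p-q})_{p,q\ge0}$ converges to $A_{t_*-T}$.

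*Step 3: test functions.* The natural candidates $BG$ have poles in general, so we replace $1/\Phi$ by its Taylor polynomial $S$ of degree $\lceil5\gamma\rceil$. By Lemma 2(a) and Cauchy's estimate on $|\zeta|=e^2$, the $j$th coefficient of $1/\Phi$ is at most $Ce^{8\gamma-2j}$ in modulus. On the unit circle we also have $|\Phi|\le Ce^\gamma$, and hence
$$|1-\Phi S|\le Ce^{-\gamma}.$$

Fix a compactly supported $g\in L_2(0,\infty)$. Let $G$ be the polynomial with coefficients $G_q=\sqrt\lambda\int_{q/\lambda}^{(q+1)/\lambda}g$, and set
$$F^g=QSG=B\cdot(\Phi SG).$$
This polynomial depends linearly on $g$ and vanishes at the nodes indexed by $\mathcal I$. The step function associated with $\Phi SG$ converges to $g$ in $L_2$. Step 2 therefore gives
$$\|F^g\|_2\to\|g\|,\qquad\|F^g_{<n}\|_w\to\|A_{t_*}g\|,\qquad\|F^g_{<n_T}\|_2\to\|A_{t_*-T}g\|.\tag{14}$$

It remains to control the weighted norm of the high-degree part. Eventually,
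$$\deg F^g\le m+5\gamma+O(\lambda)\le n+C\sqrt n .$$
By (2), we have $w_j\le C$ for $n\le j\le\deg F^g$, and $w_j=1+o(1)$ uniformly for $n\le j<n_T$. Consequently,
$$\|F^g_{\ge n}\|_2^2\le\|F^g_{\ge n}\|_w^2\le(1+o(1))\|F^g_{\ge n}\|_2^2+C\|F^g_{\ge n_T}\|_2^2 .$$
By (14), $\|F^g_{\ge n}\|_2^2\to\|g\|^2-\|A_{t_*}g\|^2$. The last term converges to $C(\|g\|^2-\|A_{t_*-T}g\|^2)$, which is arbitrarily small for large $T$ by (9). We conclude that
$$\|F^g\|_w\to\|g\|,\qquad\|F^g_{<n}\|_w\to\|A_{t_*}g\|.\tag{15}$$

Under the assumptions of (iii), all indices eventually belong to $\mathcal I$, so $F^g$ can be used in (1). Taking the supremum over $g$ gives $\liminf\delta_n\ge\|A_{t_*}\|$. With (13), this proves (iii).

In general, fix a $(J+1)$-dimensional space $\mathcal G$ of compactly supported functions in $L_2(0,\infty)$. The squared norms in (15) are quadratic forms in $g$, so they converge uniformly on the unit sphere of $\mathcal G$. Vanishing at the remaining nodes imposes at most $J$ linear conditions, which some unit vector of $\mathcal G$ satisfies. Therefore
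$$\liminf\delta_n\ge\min_{g\in\mathcal G,\ \|g\|=1}\|A_{t_*}g\|.\tag{16}$$

*Step 4: divergence.* Suppose that $t\to-\infty$. Since $t\ge-2\gamma/\lambda$, we have $\gamma\to\infty$. For any fixed $t_*$, the integer $n'=m-\lceil2\gamma+t_*\lambda\rceil$ eventually lies in $[1:n]$. As $\delta_n\ge\delta_{n'}$, the inequality (16) holds for every $t_*$. Its right-hand side tends to $1$ as $t_*\to-\infty$, by (9). This proves (ii). ∎

**Remark.** The same factorization gives pointwise bounds. Take centered points in $[-R,R]$, with $m$ large and $\nu=m$. Lemma 2(a) gives $|B|\le C|Q|$ on the unit disk, and $|G(\zeta)|\le2\|G\|_2$ for $|\zeta|\le1/2$. Hence every $f\in\ker L$ satisfies
$$|f(x)|\le C\|f\|\,\frac{\prod_i|x-x_i|}{\sqrt{m!}},\qquad|x|\le R.$$
At Chebyshev points, this shows that the $m$th minimal uniform error on $[-1,1]$, over the unit ball of $\mathcal H$, is $O((2\sigma)^{-m}/\sqrt{m!})$. This matches the lower bound of [9] up to a constant, whereas the upper bound there carries an extra factor $m^{-1/8}e^{\sqrt m/\sigma}$.

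### C. Only two moments matter.

When $\gamma$ stays bounded, the variance enters the limit. No other statistic does.

**Theorem 3.** *For each $m$, let $X_m$ and $X_m'$ be sets of $m$ real points with the same mean and the same variance. Assume that they satisfy (5) with a fixed $M$, and that the largest modulus of their points is $o(\sqrt m)$. Then*
$$\max_{1\le n\le m}\Big|\frac1{\mu_n(X_m)}-\frac1{\mu_n(X_m')}\Big|\longrightarrow0 .$$

**Proof.** Let $n=n(m)$ attain the maximum. The two sets share the parameters $\gamma$, $t$, and the variance $s^2$. It suffices to consider subsequences along which these converge in $[-\infty,\infty]$, and to show that the two values of $\delta_n$ have the same limit. Theorem 2 does so if $t\to\pm\infty$ or $\gamma\to\infty$.

Otherwise $\gamma\to\gamma_*<\infty$ and $s\to s_*$, and we may assume that $r=m-n$ is constant. Take $\nu=m$. For either set, $\sum z_i=-\gamma$, $\sum z_i^2\to s_*^2$, and $\max|z_i|\to0$. Thus all indices eventually belong to $\mathcal I$, and
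$$\Phi(\zeta)\to\Phi_*(\zeta)=\exp\big(\gamma_*\zeta-s_*^2\zeta^2/2\big)$$
locally uniformly. On the unit circle, $\zeta^{-m}B$ converges uniformly to the unimodular function
$$\beta(\zeta)=\frac{\Phi_*(1/\zeta)}{\Phi_*(\zeta)}=\sum_{j\in\mathbb Z}\beta_j\zeta^j .$$
By (2) and (12), $\Gamma$ converges in Hilbert–Schmidt norm to $\Gamma_*=(\beta_{-r-1-p-q})_{p,q\ge0}$. Then (11) gives $\limsup\delta_n\le\|\Gamma_*\|$.

Conversely, apply Lemma 1 to $G/\Phi_*$, where $G\in H^2$ is nonzero. Here $W=\beta G$, so $\|W\|_2=\|G\|_2$ and $\|W_{<-r}\|_2=\|\Gamma_*G\|_2$. Hence $\liminf\delta_n\ge\|\Gamma_*\|$. The limit depends only on $(r,\gamma_*,s_*)$, as required. ∎

By the example in the proof of Theorem 1, the restriction on the largest point cannot be removed. Indeed, with $r=0$, that example has variance $1$ and $\mu_m\to\infty$, while $\mu_m$ stays bounded for centered points of variance $1$ in a fixed interval. The latter holds because the proof of (4) works with any $\rho<1$ that bounds the nodes.

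## V. Data in Several Variables

For $d\ge2$, no upper bound can hold for all point sets, because $\mu(V_k,X)=\infty$ whenever $X$ lies on an algebraic hypersurface of degree at most $k$. We consider here the triangular grids of multivariate Newton interpolation, which have as many points as there are features of a given degree. Scattered points are treated in the appendix.

For $j\in[1:d]$, let $(\xi^j_i)_{i\ge0}$ be any bounded sequence of distinct reals whose running means converge to some $a_j$. Put $a=(a_1,\dots,a_d)$ and
$$X_\ell=\{(\xi^1_{\alpha_1},\dots,\xi^d_{\alpha_d}):|\alpha|\le\ell\},\qquad|X_\ell|=\dim(V_\ell).$$
Below, $|a|$ is the Euclidean norm of $a$.

**Theorem 4.** *Let $k=k(\ell)\in[0:\ell]$ and let $\ell\to\infty$. Then*
$$\mu(V_k,X_\ell)\to1\quad\text{if}\quad\liminf\frac{\ell-k}{\sqrt\ell}>\frac{2|a|}\sigma,$$
$$\mu(V_k,X_\ell)\to\infty\quad\text{if}\quad\limsup\frac{\ell-k}{\sqrt\ell}<\frac{2|a|}\sigma .$$

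**Proof.** Let $V^a_\ell$ be the translate of $V_\ell$ by $a$. Fix $\eta>0$ and put $h=\lceil\eta\sqrt\ell\rceil$. Constants may depend on $\eta$, $d$, and the sequences. We first claim that
$$\delta(V^a_{\ell-dh},U_{X_\ell})\to0,\qquad\delta(U_{X_\ell},V^a_{\ell+2dh})\to0.\tag{17}$$
By translation invariance, it is enough to prove this when $a=0$.

Consider one of the sequences, and let $\psi_0,\psi_1,\dots$ be the Gram–Schmidt orthonormalization of its univariate kernel translates. For $i\le\ell$, apply Section IV to its first $m=i+h+1$ terms, with $\nu=m$. Since $h<m\le2\ell$ for large $\ell$, we have $\gamma=o(\sqrt\ell)$ uniformly in $i$, and all indices belong to $\mathcal I$. Inequality (10) with $n=i+1$ gives
$$\operatorname{dist}(\phi_i,\operatorname{span}\{\psi_0,\dots,\psi_{i+h}\})\le Ce^{-c\ell^{1/3}}.\tag{18}$$

For an estimate in the other direction, let $R_l$ be the remainder of $\zeta^{m+l}$ modulo $Q$, where $l\ge0$. The polynomial $\zeta^{m+l}-R_l$ corresponds to an element of $\ker L$, which is orthogonal to $\psi_i$. Hence
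$$|\langle\psi_i,\phi_{m+l}\rangle|\le\|R_l\|_w/\|\zeta^{m+l}\|_w\le\|R_l\|_w .$$
For $|\zeta|=1/e$, the residue theorem gives
$$\zeta^{-m}R_l(\zeta)=\frac{\Phi(1/\zeta)}{2\pi\mathrm i}\oint_{|v|=e^{-2}}\frac{v^l\,dv}{\Phi(1/v)(\zeta-v)} .$$
By Lemma 2(a), this is at most $Ce^{11\gamma-2l}$ in modulus. Parseval's identity on $|\zeta|=1/e$ and (2) show that $\|R_l\|_w\le Ce^{11\gamma-2l}$. Summing over $l\ge h$, we obtain for large $\ell$
$$\operatorname{dist}(\psi_i,\operatorname{span}\{\phi_0,\dots,\phi_{i+2h}\})\le Ce^{-h}.\tag{19}$$

The index set $\{|\alpha|\le\ell\}$ is downward closed, so the tensor products $\psi_\alpha=\psi^1_{\alpha_1}\otimes\dots\otimes\psi^d_{\alpha_d}$ with $|\alpha|\le\ell$ form an orthonormal basis of $U_{X_\ell}$. We now project one tensor factor at a time. By (18), every $\phi_\alpha$ with $|\alpha|\le\ell-dh$ is within $Ce^{-c\ell^{1/3}}$ of $U_{X_\ell}$. By (19), every $\psi_\alpha$ with $|\alpha|\le\ell$ is within $Ce^{-h}$ of $V_{\ell+2dh}$. There are only $O(\ell^d)$ indices, so (17) follows.

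For general $a$, the triangle inequality and (17) give
$$\delta(V_k,V^a_{\ell+2dh})-o(1)\le\delta(V_k,U_{X_\ell})\le\delta(V_k,V^a_{\ell-dh})+o(1).\tag{20}$$
To evaluate the outer terms, rotate so that $a=(|a|,0,\dots,0)$. For $\ell'\ge k$, both $V_k$ and $V^a_{\ell'}$ split orthogonally according to $(\alpha_2,\dots,\alpha_d)$. In one variable, the translate of $V_{p-1}$ by $|a|$ equals $U_{Y_p}$, where $Y_p$ is the point $|a|$ repeated $p$ times. Therefore
$$\delta_{k+1}(Y_{\ell'+1})\le\delta(V_k,V^a_{\ell'})\le\max_{0\le i\le k}\delta_{k+1-i}(Y_{\ell'+1-i}).$$

Under the first hypothesis, take $\ell'=\ell-dh$ with $\eta$ small. Every term in the maximum has $t\ge c\ell^{1/3}$, so the maximum tends to $0$ by (10). Under the second hypothesis, take $\ell'=\ell+2dh$ with $\eta$ small. The left-hand side has $t\to-\infty$, so it tends to $1$ by Theorem 2(ii). In both cases, (20) completes the proof. ∎

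**Remark.** Without oversampling, centering is necessary for every point set in every dimension. Precisely, if $m=n=\dim(V_k)$, then
$$\mu(V_k,X)^2\ge1+\frac{k+d}d\cdot\frac{|\bar x|^2}{\sigma^2}.$$
To see this, assume that $\mu<\infty$, rotate $\bar x$ onto the positive first axis, and let $\Pi$ be the interpolation operator onto $V_k$. For $g\perp V_k$, testing $\mu$ on $g-\Pi g$ gives $\|\Pi g\|\le\sqrt{\mu^2-1}\,\|g\|$.

Let $\mathcal M$ be multiplication by the first coordinate. The operator $\Pi\mathcal M$ on $V_k$ has the first coordinates of the points as its eigenvalues, so its trace is $n|\bar x|$. In the basis $(\phi_\alpha)$, its diagonal entries vanish for $|\alpha|<k$. For $|\alpha|=k$, they are at most $\sqrt{\mu^2-1}\sqrt{\alpha_1+1}$. There are $nd/(k+d)$ indices of the latter kind, and the average of $\alpha_1+1$ over them is $(k+d)/d$. The Cauchy–Schwarz inequality now gives the claim.

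## VI. Conclusion

We located the onset of the trade-off between compatibility and approximability in the Gaussian model of [1]. On the line, an offset $\bar x$ between the data and the center of the Taylor features costs $2\sqrt m|\bar x|/\sigma$ datapoints. Once this offset is removed, the worst-case cost falls to $\lfloor s^2/\sigma^2\rfloor$ datapoints, however the points are spaced. In the noiseless setting, this favors expanding the features around the sample mean with a bandwidth above the standard deviation. The following questions remain open:

(i) finding the sharp second-order threshold for scattered points when $d\ge2$;

(ii) finding the exact rate of blow-up in Theorem 1(i) as $s\to\sigma$;

(iii) treating bandwidths that shrink with $m$, for which (5) fails;

(iv) determining how small observation errors must be for the threshold to remain visible.

## Appendix

We show here that, in any dimension, most configurations need only an arbitrarily small proportion of surplus points. The cube below need not contain the origin, so the result covers extrapolation.

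We use the Remez inequality of Brudnyi and Ganzburg [19]. If $\Omega\subset\mathbb R^d$ is a convex body and $E\subset\Omega$ has relative volume at least $\kappa>0$, then every polynomial $p$ of degree at most $\ell$ satisfies
$$\max_\Omega|p|\le(4d/\kappa)^\ell\sup_E|p| .$$

**Theorem 5.** *Fix $\sigma$, a cube $\Omega\subset\mathbb R^d$, and $\eta>0$. Let $n=\dim(V_k)$ and $m=\lceil(1+\eta)n\rceil$. There is $c>0$ such that*
$$1-\mu(V_k,X)^{-2}\le k^{-ck}$$
*for all $X\in\Omega^m$ outside a set whose relative volume tends to zero as $k\to\infty$.*

**Proof.** Constants depend on $\Omega$, $d$, and $\eta$. Choose $\varepsilon>0$ with $(1+\varepsilon)^d<1+\eta/2$, and put $\ell=\lceil(1+\varepsilon)k\rceil$ and $N=\dim(V_\ell)$. For large $k$, we have $m-N\ge\eta n/2$.

For almost every $X$, each subset of $N$ points is unisolvent for polynomials of degree at most $\ell$. Given $\kappa\in(0,1)$, call $X$ *exceptional* if some Lagrange polynomial $p$ of some such subset satisfies
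$$\max_X|p|\le1\qquad\text{and}\qquad\max_\Omega|p|>(4d/\kappa)^\ell .$$
The second condition forces $\{|p|\le1\}$ to have relative volume less than $\kappa$ in $\Omega$. The first places the other $m-N$ points in this set. By Fubini's theorem, the exceptional configurations have relative volume at most $N2^m\kappa^{m-N}$. This tends to zero for a sufficiently small fixed $\kappa$.

Let $X$ be nonexceptional, and choose $N$ of its points that maximize the modulus of the Vandermonde determinant. By Cramer's rule, their Lagrange polynomials are bounded by $1$ on $X$. They are therefore bounded by $(4d/\kappa)^\ell$ on $\Omega$. It follows that
$$\max_\Omega|p|\le C^\ell\max_X|p|\qquad\text{whenever }\deg p\le\ell.\tag{21}$$

Now let $f\in\ker L$ have norm one, and let $p=\sum_{|\alpha|\le\ell}c_\alpha x^\alpha$ be the Taylor polynomial of $e^{|x|^2/2}f$. For $x\in\Omega$, the Cauchy–Schwarz inequality gives
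$$|e^{|x|^2/2}f(x)-p(x)|\le\Big(\sum_{j>\ell}\frac{|x|^{2j}}{j!}\Big)^{1/2}\le\frac{C^\ell}{\sqrt{\ell!}} .$$
Since $f$ vanishes on $X$, (21) yields $\max_\Omega|p|\le C^\ell/\sqrt{\ell!}$. Bernstein's bound for the growth of a polynomial off an interval, applied in each variable, extends this estimate to the complex unit polydisk with a larger $C$. Cauchy's estimate then gives $|c_\alpha|\le C^\ell/\sqrt{\ell!}$. Finally,
$$\|P_{V_k}f\|^2=\sum_{|\alpha|\le k}\alpha!\,c_\alpha^2\le n\,C^{2\ell}\,\frac{k!}{\ell!}\le n\,C^{2\ell}k^{-\varepsilon k},$$
which is at most $k^{-\varepsilon k/2}$ for large $k$. ∎
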